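\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Qt}{\mathbb{Q}_t}
\newcommand{\sumT}{\sum_{t=1}^T}

\title{A Short Proof of the Dynamic Regret Bound for Quantized Distributed Online Projection-free Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the dynamic regret bound of Zhang, Shi, Zhang, Lu and Yuan for quantized projection-free optimization over a time-varying network. The proof follows the largest expected optimality gap among the agents, rather than the gap of their average. By convexity, a consensus step cannot increase this quantity, so it obeys the recursion of a centralized Frank--Wolfe method. The network enters only through the gradient error, which two uses of one elementary lemma control. No coefficient of the original bound is increased, and its additive constant is removed. The original argument treats the transmitted states as unbiased, which the feasibility test of the algorithm does not guarantee. The new proof covers the biased case with one additional term, and an example shows that the bound is false without it.
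\end{abstract}

\section{INTRODUCTION}

In distributed online optimization, a network of agents tracks the minimizer of a changing sum of private losses. Projection-free methods suit this task when linear minimization over the constraint set is cheaper than projection \cite{jaggi}, and quantized messages suit it when bandwidth is scarce.

Wai \emph{et al.} \cite{wai} combined Frank--Wolfe steps with gradient tracking and analyzed the result as an inexact method for the average of the agents' iterates. Zhang \emph{et al.} \cite{dofw} obtained a dynamic regret bound over time-varying networks in the same way, and \cite{domfw} treats several steps per round. In the centralized setting, Wan \emph{et al.} \cite{wan} sharpened the analysis by taking the descent step on the current loss before passing to the next loss.

Zhang, Shi, Zhang, Lu and Yuan \cite{source} added random quantization and bounded the dynamic regret of the resulting algorithm, Q-DOPFO. Their Theorem 1 is the subject of this paper. As in \cite{wai,dofw,domfw}, its proof is built around the average iterate. It derives the dynamics of the average, proves a descent inequality for it, sums that inequality by the method of \cite[Lemma 4]{dofw}, and transfers the result to each agent. Two separately proved lemmas bound the consensus and tracking errors. We know of no other proof of this theorem.

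This paper makes two contributions. The first is a proof in which the regret of the average iterate never appears. Jensen's inequality disposes of the consensus step, so no transfer estimate is needed. The decisions and the gradient trackers solve the same linear recursion, so one lemma of a few lines serves for both. Apart from textbook facts, the only imported result is the bound on products of stochastic matrices in \cite{noot}, which \cite{source} also imports. The second contribution concerns the unbiasedness of the transmitted states, which the proof in \cite{source} uses. Our bound holds with or without this property. With it we recover the original theorem, constants included, and without it we show that the original inequality can fail.

Section II fixes the setting. Section III recalls the algorithm and proves the bound. Section IV contains the example, and Section V concludes.

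\textbf{Notation}: We write $[T]=\{1,\dots,T\}$, and $\|\cdot\|$ is the Euclidean norm. Dropping the agent index gives a \emph{stack} $z=(z_1,\dots,z_n)$ of random vectors in $\mathbb{R}^d$. An $n\times n$ matrix acts on stacks by $(Az)_i=\sum_j[A]_{ij}z_j$. Stacks are measured in the norm
\[
\|z\|_*:=\max_i\E\|z_i\|,\qquad\text{which satisfies}\qquad
\|Az\|_*\le\Big(\max_i\sum_j|[A]_{ij}|\Big)\|z\|_* .
\]
The matrix $J$ has all entries equal to $1/n$, and $P:=I-J$.

\section{Problem Formulation}

\subsection{The Optimization Problem}

The setting is that of \cite{source}. At time $t$, $n$ agents communicate over a directed graph $\mathcal{G}_t$ with a doubly stochastic weight matrix $W_t$. For a fixed $\zeta>0$, we have $[W_t]_{ij}>\zeta$ if $j=i$ or $(j,i)$ is an edge, and $[W_t]_{ij}=0$ otherwise. Agent $i$ holds a convex loss $f_{i,t}$ on a set $X\subset\mathbb{R}^d$. The losses and weights are deterministic. Let $F_t=\sum_i f_{i,t}$, and let $x_t^*$ minimize $F_t$ over $X$. The dynamic regret of agent $j$ is
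\[
\mathbf{Regret}_d^j(T)=\sumT\big[F_t(x_{j,t})-F_t(x_t^*)\big].
\]
The drift of the losses is measured by $H_T=\sum_{t=1}^{T-1}f_t^{\sup}$ and $D_T=\sum_{t=1}^{T-1}g_t^{\sup}$, where
\[
f_t^{\sup}=\max_{i}\max_{x\in X}|f_{i,t+1}(x)-f_{i,t}(x)|,\qquad
g_t^{\sup}=\max_{i}\max_{x\in X}\|\nabla f_{i,t+1}(x)-\nabla f_{i,t}(x)\| .
\]

\subsection{Random Quantizer}

\begin{definition}\label{def:q}
A random quantizer of resolution $\epsilon_t$ is a random map $\Qt$ such that, for all $y\in\mathbb{R}^d$,
\[
\E[\Qt(y)]=y,\qquad \E\|\Qt(y)-y\|^2\le\epsilon_t\|y\|^2 .
\]
\end{definition}

For a random input, these relations hold conditionally on the input. The resolution is denoted by $\epsilon_{d,k_t}$ in \cite{source}.

\subsection{Some Assumptions}

\begin{assumption}\label{as:net}
There is an integer $Q\ge1$ such that $\mathcal{G}_{kQ+1}\cup\dots\cup\mathcal{G}_{(k+1)Q}$ is strongly connected for each $k\ge0$.
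\end{assumption}

\begin{assumption}\label{as:set}
$X$ is compact and convex, and $\|x\|\le R$ on $X$.
\end{assumption}

\begin{assumption}\label{as:lip}
Each $f_{i,t}$ is $L$-Lipschitz, with $\|\nabla f_{i,t}\|\le L$ on $X$.
\end{assumption}

\begin{assumption}\label{as:smooth}
Each $\nabla f_{i,t}$ is $G$-Lipschitz on $X$. Hence $f_{i,t}(y)\le f_{i,t}(x)+\langle\nabla f_{i,t}(x),y-x\rangle+\frac G2\|y-x\|^2$ for $x,y\in X$.
\end{assumption}

These are the assumptions of \cite{source}, with $L=L_X$ and $G=G_X$. The gradient bound in Assumption \ref{as:lip} is stated in Remark 3 there.

Let $\Phi(t,l)=W_tW_{t-1}\cdots W_l$. For weights as above, and under Assumption \ref{as:net}, Corollary 1 of \cite{noot} states that for all $i,j$ and $t\ge l$,
\begin{equation}\label{eq:mix}
\Big|[\Phi(t,l)]_{ij}-\frac1n\Big|\le\Big(1-\frac{\zeta}{4n^2}\Big)^{\lceil(t-l+1)/Q\rceil-2}\le\Gamma\sigma^{t-l},
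\end{equation}
where $\sigma=(1-\zeta/(4n^2))^{1/Q}$ and $\Gamma=\sigma^{1-2Q}$. We put
\[
K:=\frac{n\Gamma}{1-\sigma}.
\]
Since $\zeta<1$, we have $\sigma\ge3/4$ and $K\ge4$.

\section{Algorithm and Convergence Analysis}

\subsection{Algorithm Q-DOPFO}

The algorithm of \cite{source} starts from points $x_{i,1}\in X$, a step size $0<\alpha\le1$, and $s_0=q_0=0$. Round $t$ has four steps.
\begin{enumerate}
\item \emph{Quantization.} Agent $i$ draws $\Qt(x_{i,t})$. It transmits this point if it lies in $X$, and transmits $x_{i,t}$ otherwise. Denote the transmitted state by $x_{i,t}+e_{i,t}$.
\item \emph{Consensus.} The agents compute
\begin{equation}\label{eq:cons}
\hat x_t=W_t(x_t+e_t).
\end{equation}
\item \emph{Gradient tracking.} With $p_{i,t}=\nabla f_{i,t}(\hat x_{i,t})$ and $q_{i,t}=\Qt(p_{i,t})$, they compute
\begin{equation}\label{eq:track}
s_t=W_t(s_{t-1}+q_t-q_{t-1}).
\end{equation}
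\item \emph{Frank--Wolfe step.} Agent $i$ picks $v_{i,t}\in\arg\min_{v\in X}\langle s_{i,t},v\rangle$ and sets $x_{i,t+1}=\hat x_{i,t}+\alpha(v_{i,t}-\hat x_{i,t})$.
\end{enumerate}

The points $x_{i,t}$, $x_{i,t}+e_{i,t}$ and $\hat x_{i,t}$ all lie in $X$. The feasibility test in step 1 either keeps the quantization error or sets it to zero, so
\begin{equation}\label{eq:noise}
\E\|e_{i,t}\|^2\le R^2\epsilon_t,\qquad \|e_t\|_*\le R\sqrt{\epsilon_t},\qquad \|q_t-p_t\|_*\le L\sqrt{\epsilon_t}.
\end{equation}
The bias of the transmitted states is
\[
b_t:=\max_i\E\big\|\E[e_{i,t}\mid x_{i,t}]\big\|\le R\sqrt{\epsilon_t}.
\]
In \cite{source}, the transmitted state is again called $\Qt(x_{i,t})$ and Definition \ref{def:q} is applied to it, in the step $\E[\Upsilon_{i,t}]=0$ of the proof. The setting analyzed there is thus $b_t=0$. This holds, for instance, when $\Qt$ maps $X$ into $X$.

\subsection{Main Convergence Results}

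All that we need about the network is the following lemma, which is proved in the Appendix.

\begin{lemma}\label{lem}
Let Assumption \ref{as:net} hold. Suppose that $z_0=0$, that $z_t=W_t(z_{t-1}+u_t)$ for $t\in[T]$, and that $\sumT\|u_t\|_*\le U$. Then
\[
Jz_t=J\sum_{l=1}^tu_l,\qquad \sumT\|Pz_t\|_*\le KU,\qquad \sumT\|z_t-z_{t-1}\|_*\le(2K+1)U .
\]
\end{lemma}

\begin{theorem}\label{thm}
Let Assumptions \ref{as:net}--\ref{as:smooth} hold, and put $S=\sumT\sqrt{\epsilon_t}$ and $B=K(2K+3)GR$. For all $T\ge1$ and $0<\alpha\le1$, Algorithm Q-DOPFO satisfies
\begin{align}
\sumT\max_j\E\big[F_t(x_{j,t})-F_t(x_t^*)\big]
&\le 2nR\Big[(GR+KL+3B)\,\alpha T+\big((2K+1)L+B\big)S+KD_T\Big]\nonumber\\
&\quad+\frac n\alpha\Big[2LR+2H_T+\sumT\Big(\frac{GR^2}{2}\epsilon_t+Lb_t\Big)\Big].\label{eq:main}
\end{align}
\end{theorem}

\noindent\emph{Proof.}
Let $\phi_t=\frac1n\big(F_t-F_t(x_t^*)\big)$. This function is convex, satisfies Assumptions \ref{as:lip} and \ref{as:smooth}, and takes values in $[0,2LR]$ on $X$. Define the largest gap and the largest gradient error by
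\[
h_t=\max_i\E\,\phi_t(x_{i,t}),\qquad \eta_t=\max_i\E\|s_{i,t}-\nabla\phi_t(\hat x_{i,t})\| .
\]
The left side of \eqref{eq:main} is $n\sum_th_t$. If $\alpha T<1$, it is at most $2nLRT\le2nLR/\alpha$ and we are done. So assume $\alpha T\ge1$.

\emph{Step 1: the gap.} Apply Jensen's inequality to \eqref{eq:cons}, and then smoothness at $x_{j,t}$. The linear term satisfies $\E\langle\nabla\phi_t(x_{j,t}),e_{j,t}\rangle\le Lb_t$, by conditioning on $x_{j,t}$. With \eqref{eq:noise}, this gives
\begin{equation}\label{eq:jensen}
\E\,\phi_t(\hat x_{i,t})\le\sum_j[W_t]_{ij}\,\E\,\phi_t(x_{j,t}+e_{j,t})\le h_t+Lb_t+\frac{GR^2}{2}\epsilon_t .
\end{equation}
Now abbreviate $\hat x_{i,t},v_{i,t},s_{i,t}$ to $\hat x,v,s$. Since $\langle s,v-x_t^*\rangle\le0$ and $\phi_t$ is convex,
\[
\langle\nabla\phi_t(\hat x),v-\hat x\rangle
\le\langle\nabla\phi_t(\hat x),x_t^*-\hat x\rangle+\langle\nabla\phi_t(\hat x)-s,v-x_t^*\rangle
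\le-\phi_t(\hat x)+2R\|s-\nabla\phi_t(\hat x)\| .
\]
Smoothness at $\hat x$ therefore yields
\begin{equation}\label{eq:fw}
\E\,\phi_t(x_{i,t+1})\le(1-\alpha)\,\E\,\phi_t(\hat x_{i,t})+2R\alpha\eta_t+2GR^2\alpha^2 .
\end{equation}
From time $t$ to time $t+1$, the function $F_t/n$ and its minimum each change by at most $f_t^{\sup}$, so $\phi_{t+1}\le\phi_t+2f_t^{\sup}$. Together with \eqref{eq:jensen} and \eqref{eq:fw}, this shows that
\[
h_{t+1}\le(1-\alpha)h_t+2R\alpha\eta_t+2GR^2\alpha^2+2f_t^{\sup}+\frac{GR^2}{2}\epsilon_t+Lb_t .
\]
Sum over $t<T$, use $h_1\le2LR$ and $h_T\ge\alpha h_T$, and divide by $\alpha$:
\begin{equation}\label{eq:gap}
\sumT h_t\le2R\sumT\eta_t+2GR^2\alpha T+\frac1\alpha\Big[2LR+2H_T+\sumT\Big(\frac{GR^2}{2}\epsilon_t+Lb_t\Big)\Big].
\end{equation}

\emph{Step 2: the gradient error.} With $\hat x_0=0$, equation \eqref{eq:cons} is the recursion of Lemma \ref{lem} with input $(x_t-\hat x_{t-1})+e_t$. The first summand has norm at most $R\le R\alpha T$ for $t=1$, and at most $2R\alpha$ for $t\ge2$. By \eqref{eq:noise}, the lemma applies to $\hat x_t$ with
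\[
U=R(3\alpha T+S).
\]

Equation \eqref{eq:track} is the same recursion with input $q_t-q_{t-1}$. We have $\|p_1\|_*\le L$, and $\|p_t-p_{t-1}\|_*\le g_{t-1}^{\sup}+G\|\hat x_t-\hat x_{t-1}\|_*$ for $t\ge2$. Each error $q_t-p_t$ enters at most two inputs. Hence
\[
\sumT\|q_t-q_{t-1}\|_*\le V:=L\alpha T+D_T+(2K+1)GU+2LS ,
\]
and the lemma applies to $s_t$ with $V$ in place of $U$. In particular $Js_t=Jq_t$, so
\[
s_{i,t}-\nabla\phi_t(\hat x_{i,t})=(Ps_t)_i+\frac1n\sum_j(q_{j,t}-p_{j,t})+\frac1n\sum_j\big[\nabla f_{j,t}(\hat x_{j,t})-\nabla f_{j,t}(\hat x_{i,t})\big].
\]
Thus $\eta_t\le\|Ps_t\|_*+L\sqrt{\epsilon_t}+2G\|P\hat x_t\|_*$, and
\[
\sumT\eta_t\le KV+LS+2GKU=(KL+3B)\,\alpha T+\big((2K+1)L+B\big)S+KD_T .
\]
Substituting this into \eqref{eq:gap} and multiplying by $n$ gives \eqref{eq:main}.
\hfill$\square$

\medskip
The left side of \eqref{eq:main} dominates the expected regret of every agent. To recover the result of \cite{source}, it remains to compare coefficients.

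\begin{corollary}[Theorem 1 of \cite{source}]\label{cor}
Let Assumptions \ref{as:net}--\ref{as:smooth} hold, and let the transmitted states be unbiased, that is, $b_t=0$ for all $t$. Then, for every agent $j$,
\begin{equation}\label{eq:orig}
\E[\mathbf{Regret}_d^j(T)]\le D_1+D_2\alpha T+D_3\sumT\sqrt{\epsilon_t}+\frac{D_4}\alpha+\frac{D_5}\alpha\sumT\epsilon_t+\frac{2n}\alpha H_T+D_6D_T .
\end{equation}
Here $D_1\ge0$ is the constant of \cite{source} that depends on the initial data, and it may be replaced by $0$. The other constants are those of \cite{source}, written in terms of $K$ and $E_0=4(2K+1)GR+nL$:
\begin{align*}
D_2&=4nR(nL+GR)+2nRKE_0+4n^2\Gamma GR^2,\\
D_3&=nRE_0(1+\sigma K)+n^2LR+4nRL(2K+1)+4nKGR^2,\\
D_4&=2nLR,\qquad D_5=nGR^2,\qquad D_6=4nRK+2nR .
\end{align*}
\end{corollary}

\noindent\emph{Proof.}
Since $K\ge4$, we have $3(2K+3)\le4(2K+1)$, and hence $KL+3B\le KE_0$. So the coefficient of $\alpha T$ in \eqref{eq:main} is at most $D_2$. It also follows that $2B\le\frac23KE_0\le\sigma KE_0$, so the coefficient of $S$ is at most $D_3$. The remaining coefficients are $D_4$, $D_5/2$, $2n$ and $2nRK\le D_6$.
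\hfill$\square$

\begin{remark}
The rates that \cite{source} derives from \eqref{eq:orig} follow as before. For example, let $\epsilon_t=\kappa t^{-\xi}$ with $\kappa>0$, and let $\alpha=\sqrt{(1+H_T)/T}\le1$. If $b_t=0$ and $\xi>1$, the expected regret is $\mathcal{O}(\sqrt{T(1+H_T)}+D_T)$. If $\xi>2$, Theorem \ref{thm} gives this rate whatever the bias, since then $\sum_tb_t\le RS=\mathcal{O}(1)$.
\end{remark}

\begin{remark}
The separate tools in the proof are known. Inequality \eqref{eq:fw} is the usual inexact Frank--Wolfe estimate \cite{jaggi,wai}, and changing the loss only after that step follows \cite{wan}. Lemma \ref{lem} is a form of the standard perturbed consensus estimate \cite{ram}, and gain bounds between sequences are chained in the analysis of gradient tracking in \cite{diging}. That averaging cannot enlarge the convex hull of the states is a classical tool of consensus theory \cite{moreau}. The simplification comes from applying this last principle to the global loss in \eqref{eq:jensen}, and from measuring every error in the matching norm $\|\cdot\|_*$.
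\end{remark}

\section{An Example}

We show that \eqref{eq:orig} can fail if only the quantizer, and not the transmitted state, is unbiased. The condition $b_t=0$ in Corollary \ref{cor} therefore cannot be dropped by any proof.

Let $T\ge4$, $\alpha=T^{-1/2}$, $W_t=J$ and $X=[1,3]\times[0,1]$. Every agent starts at $(2,0)$ and has the loss $f_{i,t}(x)=\langle(1,1),x\rangle$. Thus $x_t^*=(1,0)$ and $H_T=D_T=0$. Put $\beta_t=2^{t-T}$, and define
\[
\Qt(y)=y\pm\alpha(1,\beta_t)\quad\text{if }\|y\|\ge1,\qquad \Qt(y)=y\quad\text{otherwise},
\]
with an independent fair sign at each call. Definition \ref{def:q} holds with $\epsilon_t=2/T$, so the right side of \eqref{eq:orig} is $\mathcal{O}(\sqrt T)$.

Both coordinates of every quantized gradient are positive, and $s_t=Jq_t$. Hence $v_{i,t}=(1,0)$, and all agents share one state $(1+a_t,c_t)$. We claim that $0\le a_t\le1$ and $0\le c_t<\alpha\beta_t$ for $t\in[T]$. This holds for $t=1$. If it holds at time $t$, the feasibility test accepts every plus sign and rejects every minus sign. Writing $\chi_t\in[0,1]$ for the fraction of plus signs, we get
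\[
a_{t+1}=(1-\alpha)(a_t+\alpha\chi_t)\le1,\qquad c_{t+1}=(1-\alpha)(c_t+\alpha\beta_t\chi_t)<\alpha\beta_{t+1},
\]
which proves the claim.

Since $\E\chi_t=1/2$ and $\alpha\le1/2$, we have $\E a_{t+1}\ge(1-\alpha)\E a_t+\alpha/4$. Starting from $a_1=1$, this gives $\E a_t\ge1/4$ for all $t\in[T]$. Therefore $\E[\mathbf{Regret}_d^j(T)]\ge nT/4$, which violates \eqref{eq:orig} for large $T$.

\section{CONCLUSIONS}

The dynamic regret bound for Q-DOPFO follows from one scalar recursion for the largest expected gap and one lemma on perturbed averaging. For unbiased transmitted states, this gives the theorem of \cite{source} with no larger coefficients and no additive constant. The same proof accounts for the bias that the feasibility test can create. It would be useful to find a feasibility rule that keeps the states unbiased on a general convex set and never sends an unquantized state.

\appendix[Proof of Lemma \ref{lem}]

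Unrolling the recursion gives $z_t=\sum_{l=1}^t\Phi(t,l)u_l$. Double stochasticity gives $J\Phi(t,l)=J$, which proves the first claim. By \eqref{eq:mix},
\[
\|Pz_t\|_*=\Big\|\sum_{l=1}^t\big(\Phi(t,l)-J\big)u_l\Big\|_*\le n\Gamma\sum_{l=1}^t\sigma^{t-l}\|u_l\|_* ,
\]
and summing over $t$ proves the second. The third follows from the second and the identity $z_t-z_{t-1}=Pz_t-Pz_{t-1}+Ju_t$.
\hfill$\square$

\end{document}
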